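# The exact parameter range of a system of variational inequalities on a finite-dimensional convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system of two variational inequalities with inverse strongly monotone mappings on a closed convex set $C$, together with a nonexpansive fixed point problem. Liu, Yao, Liou and Zhu approximated its minimum norm solution when the two normalized parameters $a,b$ are less than 1. For each $C$ of dimension at least two in a Euclidean space, we prove that the solution set is convex for all data if and only if
$$ab\le 1+(1-a)(1-b)\,c(C),$$
where $c(C)$ is the cosine of an angle attached to $C$. In this range, an iteration based on a coupled projection finds the minimum norm solution of every consistent problem. Outside it, we construct counterexamples on the given set. The condition bounds the arithmetic mean of $a,b$ for nonpolyhedral sets, the geometric mean for nonaffine boxes, and the harmonic mean for affine sets. On cubes, the deterministic cost of a small fixed relative residual jumps at the threshold from dimension-free to exponential.

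*Keywords:* System of variational inequalities, inverse strongly monotone mapping, minimum norm, Friedrichs angle, counterexample.

*2020 MSC:* 47H05, 47H09, 47J20, 47J25.

## 1. Introduction

Convergence theorems for variational inequalities usually restrict the parameters in a way that does not depend on the constraint set. For the system studied here, the best possible restriction does depend on that set, and we determine it in finite dimensions.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

**Definition 1.1.** For $\zeta>0$, a mapping $F:C\to H$ is *$\zeta$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2$ for all $x,y\in C$. Equivalently, $I-2\zeta F$ is nonexpansive.

Fix $\zeta,\delta,\eta,\xi>0$. By *data* we mean a $\zeta$-inverse strongly monotone $F:C\to H$, a $\delta$-inverse strongly monotone $G:C\to H$, a nonexpansive $N:C\to C$, and a contraction $R:C\to H$ with constant $\kappa\in[0,1)$. Put
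$$a=\frac{\eta}{2\zeta},\qquad b=\frac{\xi}{2\delta}.$$

Extending a problem of Verma [13], Ceng, Wang and Yao [6] studied the pairs $(x,y)\in C\times C$ satisfying
$$\begin{cases}\langle \eta Fy+x-y,\ w-x\rangle\ge0,\\ \langle \xi Gx+y-x,\ w-y\rangle\ge0,\end{cases}\qquad w\in C.\tag{SVI}$$
The first components of these pairs form the set $\Omega=Fix(U)$, where $U=P_C(I-\eta F)P_C(I-\xi G)$. Write $\Gamma=Fix(N)\cap\Omega$.

Liu, Yao, Liou and Zhu [10] proposed the iteration
$$x^{n+1}=\beta_nx^n+(1-\beta_n)NP_C[\alpha_nRx^n+(1-\alpha_n)Ux^n],\tag{1.1}$$
where $\alpha_n,\beta_n\in[0,1]$ and
$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1.\tag{1.2}$$
For $a,b<1$ and $\Gamma\ne\emptyset$, they obtained strong convergence to the solution of
$$x^*\in\Gamma,\qquad \langle x^*-Rx^*,x-x^*\rangle\ge0\quad(x\in\Gamma).\tag{1.3}$$
When $R=0$, this is the minimum norm element of $\Gamma$.

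The widest published range known to us comes from the composition rule for conically averaged mappings of Bartz, Dao and Phan [2, Proposition 2.5]; see also Giselsson and Moursi [7]. For $F,G$ defined on $H$, it makes $U$ conically averaged, and hence $\Omega$ convex, when $a,b<2$ and $(2-a)(2-b)>1$. That region lies inside the triangle $a+b\le2$ and does not involve $C$.

Our purpose is to find, for a given $C$, all the parameters for which any algorithm can have the conclusion of [10]. The answer involves one number.

**Definition 1.2.** Let $H$ be finite-dimensional. The cosine of the Friedrichs angle between subspaces $V_1,V_2$ is
$$c(V_1,V_2)=\max\{\langle e,f\rangle: e\in V_1,\ f\in V_2,\ e,f\perp V_1\cap V_2,\ \|e\|,\|f\|\le1\}.$$
For $x\in C$, let $\mathcal N(x)$ be the normal cone of $C$ at $x$, and let $V_x=\mathcal N(x)^\perp$. Put $c(C)=-1$ if $C$ is affine, and otherwise
$$c(C)=\sup_{x,y\in C}c(V_x,V_y).$$

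Suppose that $H$ is finite-dimensional and $\dim C\ge2$. We prove that (1.3) is solvable for all data with $\Gamma\neq\emptyset$ if and only if
$$ab\le1+(1-a)(1-b)\,c(C).\tag{1.4}$$
Whenever (1.4) holds, we give an iteration that converges to the solution under (1.2) alone. The three classical means appear as special cases.

| Set $C$ | $c(C)$ | Condition (1.4) |
|---|---|---|
| not a polyhedron | $1$ | $(a+b)/2\le1$ |
| nonaffine box, such as an orthant | $0$ | $\sqrt{ab}\le1$ |
| affine set | $-1$ | $2ab/(a+b)\le1$ |

Sufficiency of $a+b\le2$ is the elementary case, since it uses only the firm nonexpansiveness of $P_C$. The main points are that every polyhedron admits a strictly larger range, and that the range is exact for each individual set. For example, on an orthant $\eta$ may be arbitrarily large provided that $\eta\xi\le4\zeta\delta$. This sufficient condition also holds for boxes in $L^2$. Necessity is proved only in finite dimensions.

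Two earlier ideas are related to ours. The reformulation in Section 3 is in the spirit of Peaceman–Rachford splitting [9]. The Friedrichs angle also determines how averaged a product of two linear projections is, as shown by Bauschke, Bendit and Moursi [3].

## 2. Preliminaries

We use standard facts on projections, strongly monotone variational inequalities and nonexpansive mappings, including demiclosedness, from [4]. Set
$$g=1-ab,\qquad k=(1-a)(1-b),\qquad h=g-k=a(1-b)+b(1-a).$$
Then $g+k=2-a-b$, and (1.4) reads $g+c(C)k\ge0$.

**Lemma 2.1.** *Suppose that $g+ck\ge0$ for some $c\in[-1,1]$. Then $k<1$ and $h\ge0$. Moreover, $g\ge\gamma|k|$ whenever $0\le\gamma\le c$.*

*Proof.* If $k\le0$, then $h=g-k\ge g+ck\ge0$ and $g\ge c|k|$. If $k>0$, then $2-a-b=g+k\ge0$, which forces $a,b<1$. In that case $k<1$, $h>0$ and $g=h+k>k$. □

**Lemma 2.2** ([5]). *Finite-dimensional subspaces $V_1,V_2$ have orthonormal bases $(e_i)$, $(f_j)$ such that $\langle e_i,f_j\rangle=0$ for $i\ne j$ and $\gamma_i:=\langle e_i,f_i\rangle\in[0,1]$. The number $c(V_1,V_2)$ is the largest $\gamma_i$ less than 1, or 0 if there is none.*

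A polyhedron is the disjoint union of the relative interiors of its finitely many faces. On the relative interior of a face, $\mathcal N(x)$ is constant and $V_x$ is the direction space of that face. Hence $c(C)<1$ for polyhedra. The converse also holds.

**Lemma 2.3.** *If $H$ is finite-dimensional and $C$ is not a polyhedron, then $c(C)=1$.*

*Proof.* Let $E$ be the direction space of the affine hull of $C$. Within this hull, $C$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [11, Theorem 18.8]. There must be infinitely many such half-spaces. By compactness, two of their unit normals $\nu,\nu'\in E$ can be chosen distinct and arbitrarily close. At the corresponding points $x,y$ we have $V_x=E\cap\nu^\perp$ and $V_y=E\cap\nu'^\perp$, so $c(V_x,V_y)=|\langle\nu,\nu'\rangle|$. □

**Lemma 2.4.** *Let $H$ be finite-dimensional, $x\in C$ and $w\in H$. There is $\nu\in\mathcal N(x)$ such that*
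$$P_C(x+\tau\nu+\tau w)=x+\tau P_{V_x}w+o(\tau)\qquad(\tau\to0^+).$$

*Proof.* The cone $\mathcal N(x)$ spans $V_x^\perp$. Taking for $\nu$ a large multiple of one of its relative interior points, we get $\nu+w-P_{V_x}w\in\mathcal N(x)$. The vector $P_{V_x}w$ is orthogonal to $\mathcal N(x)$ and lies in its polar, the tangent cone. By Moreau's decomposition, it is the projection of $\nu+w$ onto the tangent cone. Finally, by Zarantonello's theorem [14], the directional derivative of $P_C$ at a point of $C$ is the projection onto the tangent cone at that point. □

The next two results are needed only for Theorem 3.8.

**Lemma 2.5** ([8]). *Let $W$ be a nonexpansive self-map of a closed convex subset of a Hilbert space, with a fixed point $z^*$. The iterates $z^{n+1}=\frac1{n+2}z^0+\frac{n+1}{n+2}Wz^n$ satisfy $\|z^n-Wz^n\|\le2\|z^0-z^*\|/(n+1)$.*

**Lemma 2.6** ([12]; see also [1]). *There are absolute constants $\ell,\varepsilon_0,c_0>0$ with the following property for all large $d$. Suppose that a deterministic algorithm finds, for every self-map $\psi$ of $[-1,1]^d$ that is $\ell$-Lipschitz in the Euclidean norm, a point $s$ with $\|s-\psi(s)\|\le\varepsilon_0\sqrt d$. Then it uses at least $2^{c_0d}$ evaluations of $\psi$ in the worst case.*

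## 3. Main results

Put $S=I-2\zeta F$ and $T=I-2\delta G$. These range over all nonexpansive mappings from $C$ to $H$, and (SVI) becomes
$$x=P_C[(1-a)y+aSy],\qquad y=P_C[(1-b)x+bTx].\tag{3.1}$$
We separate the geometry from the data. Given $u,v\in H$, consider
$$x=P_C[(1-a)y+au],\qquad y=P_C[(1-b)x+bv].\tag{3.2}$$

If $k<1$, then (3.2) has a unique solution, which depends continuously on $(u,v)$. Indeed, for $k=0$ the system is triangular. For $k\ne0$, it is the variational inequality on $C\times C$ for the affine mapping
$$(x,y)\mapsto\big(|1-b|\,[x-(1-a)y-au],\ |1-a|\,[y-(1-b)x-bv]\big).$$
The quadratic form of its linear part is $|1-b|\|x\|^2+|1-a|\|y\|^2$ when $k<0$. When $0<k<1$ there is an additional term $\pm2k\langle x,y\rangle$, and $k^2<|1-a||1-b|$. In both cases the mapping is strongly monotone.

We call the solution of (3.2) the *coupled projection* $J(u,v)$. Computing it requires no evaluation of the data. Define
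$$W(x,y)=J(Sy,Tx),\qquad |(x,y)|^2=b\|x\|^2+a\|y\|^2.$$
The fixed points of $W:C\times C\to C\times C$ are exactly the solutions of (SVI).

A *box* is a nonempty set $\{x\in L^2: l\le x\le r\text{ a.e.}\}$, where the measure is $\sigma$-finite and $l,r$ are measurable and may take infinite values. In a Euclidean space, this means a product of closed intervals in some orthonormal coordinates.

**Theorem 3.1.** *Assume one of the following:*

*(i) $H$ is finite-dimensional and (1.4) holds;*

*(ii) $C$ is a box in $H=L^2$ and $ab\le1$;*

*(iii) $a+b\le2$.*

*Then $W$ is well defined and nonexpansive for $|\cdot|$.*

*Proof.* Lemma 2.1 gives $k<1$ in each case. Take two inputs of $J$ with difference $(\Delta u,\Delta v)$, and let $(X,Y)$ be the difference of the outputs. Since $S$ and $T$ are nonexpansive, it suffices to prove
$$b\|X\|^2+a\|Y\|^2\le a\|\Delta u\|^2+b\|\Delta v\|^2.\tag{3.3}$$

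First, assume (iii). Firm nonexpansiveness of $P_C$ gives
$$\|X\|^2+\|Y\|^2\le(2-a-b)\langle X,Y\rangle+a\langle\Delta u,X\rangle+b\langle\Delta v,Y\rangle.$$
Bounding each inner product by half the sum of the two squared norms yields (3.3). By Lemma 2.3, this also settles (i) for nonpolyhedral sets.

Next, assume (i) and let $C$ be a polyhedron. For faces $C_1,C_2$, call $J^{-1}(\operatorname{ri}C_1\times\operatorname{ri}C_2)$ a *cell*. Let $V_1,V_2$ be the direction spaces of these faces, and let $P_1,P_2$ be the projections onto them. If both inputs lie in this cell, the normal vectors in (3.2) are orthogonal to $V_1$ and $V_2$, respectively. Therefore
$$X\in V_1,\quad Y\in V_2,\quad aP_1\Delta u=X-(1-a)P_1Y,\quad bP_2\Delta v=Y-(1-b)P_2X.$$
Thus (3.3) follows on the cell if
$$\Phi:=b\|X-(1-a)P_1Y\|^2+a\|Y-(1-b)P_2X\|^2-ab\,(b\|X\|^2+a\|Y\|^2)\ge0.$$

Write $X=\sum s_ie_i$ and $Y=\sum t_if_i$ in the bases of Lemma 2.2. For an index occurring in only one basis, set $\gamma_i$ and the missing coefficient equal to zero. Then $\Phi=\sum_i\Phi_{\gamma_i}(s_i,t_i)$, where
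$$\Phi_\gamma(s,t)=[bg+a(1-b)^2\gamma^2]s^2-2\gamma h\,st+[ag+b(1-a)^2\gamma^2]t^2.$$
Since $a^2(1-b)^2+b^2(1-a)^2=h^2-2abk$ and $h=g-k$, the determinant of this form is
$$abg^2+\gamma^2\big[g(h^2-2abk)-h^2\big]+abk^2\gamma^4=ab(1-\gamma^2)(g^2-\gamma^2k^2).\tag{3.4}$$

If $\gamma_i=1$, the form equals $h(s-t)^2$, which is nonnegative by Lemma 2.1. For affine $C$ no other value of $\gamma_i$ occurs. If $\gamma_i<1$, then $0\le\gamma_i\le c(C)$, so $g\ge\gamma_i|k|$ by Lemma 2.1. The diagonal coefficients and the determinant (3.4) are then nonnegative. Hence $\Phi\ge0$.

Each cell is convex. Indeed, the normal cones are constant on $\operatorname{ri}C_1$ and on $\operatorname{ri}C_2$, so (3.2) is preserved by convex combinations of quadruples $(u,v,x,y)$ belonging to the cell. The cells therefore divide any segment of inputs into finitely many intervals. By continuity, (3.3) holds between the endpoints of each interval. Taking square roots and adding along the segment proves (3.3) in general.

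Finally, assume (ii). The projection onto a box acts pointwise, and hence so does $J$. A closed interval of $\mathbb R$ is a polyhedron with $c=0$ or $c=-1$, and it satisfies (1.4) because $g,h\ge0$. So (3.3) holds pointwise, and we integrate. □

We now select the solution of (1.3). Regularizing both components would minimize $|(x,y)|$ instead of $\|x\|$, so we regularize only the first. Given $x^0,y^0\in C$, let
$$\begin{cases}\bar x^n=P_C[\alpha_nRx^n+(1-\alpha_n)x^n],\\ (p^n,q^n)=J(y^n-2\zeta Fy^n,\ \bar x^n-2\delta G\bar x^n),\\ x^{n+1}=\beta_n\bar x^n+\frac{1-\beta_n}{2}(p^n+N\bar x^n),\\ y^{n+1}=\beta_ny^n+\frac{1-\beta_n}{2}(q^n+y^n).\end{cases}\tag{3.5}$$

**Theorem 3.2.** *Assume (1.2), $\Gamma\ne\emptyset$, and one of the hypotheses of Theorem 3.1. Then $\Gamma$ is closed and convex, and the sequence $\{x^n\}$ of (3.5) converges strongly to the unique solution $x^*$ of (1.3). For $R=0$, the limit is the minimum norm element of $\Gamma$.*

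*Proof.* Let $Z=Fix(W)\cap(Fix(N)\times C)$. This set is nonempty, closed and convex. Its image $\Gamma$ under $(x,y)\mapsto x$ is convex, and $\Gamma$ is closed because $U$ and $N$ are continuous. Thus (1.3) has a unique solution, the fixed point $x^*$ of $P_\Gamma R$. Let $z^*=(x^*,y^*)\in Z$, $r=Rx^*-x^*$ and $\mu=1-\kappa$.

For $z=(x,y)$, define $\widetilde Wz=\frac12Wz+\frac12(Nx,y)$. This mapping is nonexpansive, and
$$|\widetilde Wz-z^*|^2\le|z-z^*|^2-\tfrac14|Wz-(Nx,y)|^2.$$
Consequently $Fix(\widetilde W)=Z$.

First, we show that for some $K>0$,
$$|z-z^*|^2\le K\big(\|x-x^*\|^2+|z-\widetilde Wz|^2\big),\qquad z=(x,y)\in C\times C.\tag{3.6}$$
Write $Wz=(x',y')$ and $\widetilde Wz-z=(d_1,d_2)$. Then $x'=2d_1+2x-Nx$ and $y'=y+2d_2$. Together with $y'=P_C[(1-b)x'+bTx]$, this gives
$$\|x'-x^*\|\le2\|d_1\|+3\|x-x^*\|,$$
$$\|y-y^*\|\le2\|d_2\|+|1-b|\|x'-x^*\|+b\|x-x^*\|,$$
and (3.6) follows.

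Next, fix $\sigma>0$. We claim that for some $M>0$ and all $z=(x,y)\in C\times C$,
$$2\langle r,x-x^*\rangle\le\sigma+\tfrac\mu2\|x-x^*\|^2+M|z-\widetilde Wz|^2.\tag{3.7}$$
Otherwise, choose $z_j=(x_j,y_j)$ violating (3.7) with $M=j$. Then $\{x_j\}$ is bounded and $|z_j-\widetilde Wz_j|\to0$. By (3.6), $\{z_j\}$ is bounded. By demiclosedness, a weak cluster point $(\hat x,\hat y)$ lies in $Z$. It satisfies $2\langle r,\hat x-x^*\rangle\ge\sigma$, contrary to (1.3).

Now put $w^n=(\bar x^n,y^n)$, $s_n=|(x^n,y^n)-z^*|^2$ and $\rho_n=|w^n-\widetilde Ww^n|$. Since $(x^{n+1},y^{n+1})=\beta_nw^n+(1-\beta_n)\widetilde Ww^n$,
$$s_{n+1}\le|w^n-z^*|^2-\beta_n(1-\beta_n)\rho_n^2.\tag{3.8}$$
Firm nonexpansiveness of $P_C$ gives
$$\|\bar x^n-x^*\|^2\le\tfrac{1-\mu\alpha_n}{2}\big(\|x^n-x^*\|^2+\|\bar x^n-x^*\|^2\big)+\alpha_n\langle r,\bar x^n-x^*\rangle,$$
and hence
$$|w^n-z^*|^2\le s_n+b\alpha_n\big(2\langle r,\bar x^n-x^*\rangle-\mu\|\bar x^n-x^*\|^2\big).\tag{3.9}$$
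For large $n$ we have $b\alpha_n(M+\mu/2)\le\beta_n(1-\beta_n)$. Then (3.6)–(3.9) imply
$$s_{n+1}\le s_n+b\alpha_n\Big(\sigma-\frac\mu2\big(\|\bar x^n-x^*\|^2+\rho_n^2\big)\Big)\le s_n+b\alpha_n\Big(\sigma-\frac{\mu}{2K}s_{n+1}\Big).$$
It follows that
$$\Big(1+\frac{b\mu}{2K}\alpha_n\Big)\Big(s_{n+1}-\frac{2K\sigma}{\mu}\Big)\le s_n-\frac{2K\sigma}{\mu}.$$
As $\sum\alpha_n=\infty$, we obtain $\limsup s_n\le2K\sigma/\mu$. Since $\sigma$ is arbitrary, $s_n\to0$. □

**Remark 3.3.** On a box, (3.5) is fully explicit, because $(x,y)=J(u,v)$ is given by three projections:
$$y_0=\frac{bv+(1-b)au}{1-k},\qquad x=P_C[au+(1-a)P_Cy_0],\qquad y=P_C[bv+(1-b)x].$$
It suffices to check this for an interval $C\subset\mathbb R$. Put $x_0=au+(1-a)y_0$ and $C'=au+(1-a)C$. Eliminating $y$ from (3.2) gives $x=\Pi[x+(1-k)(x_0-x)]$, where $\Pi=P_CP_{C'}$. The mapping $\Pi$ is the projection onto $C\cap C'$, or onto a single point if that intersection is empty. Since $k<1$, the equation holds for $x=\Pi x_0$, which is the stated formula.

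**Remark 3.4.** The iteration (1.1) itself can fail as soon as $a\ge1$. Let $\mathbf 1=(1,\dots,1)$, and take $C=[0,2]^d$, $G=R=0$, $Fx=2(x-\mathbf 1)/\eta$ and $Nx=2\cdot\mathbf 1-x$. Then $\Gamma=\{\mathbf 1\}$, but (1.1) started at $2\cdot\mathbf 1$ never moves. Exchanging the roles of $F$ and $G$ covers $b\ge1$.

We next show that (1.4) cannot be weakened on any set of dimension at least two, whatever algorithm is used.

**Theorem 3.5.** *Let $H$ be finite-dimensional, let $\dim C\ge2$, and suppose that (1.4) fails. Then there are data with $N=I$ and $R$ constant for which $\Gamma$ is nonempty and nonconvex, and (1.3) has no solution. The mappings $F,G$ can be chosen as gradients of $C^\infty$ strongly convex functions, with $G$ affine. After a translation of $C$ and the data, $\Gamma$ has at least two elements of minimum norm.*

*Proof.* First, we find $x_0,y_0\in C$, $X\in V_{x_0}$ and $Y\in V_{y_0}$ such that
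$$\|X-(1-a)P_1Y\|<a\|Y\|,\qquad\|Y-(1-b)P_2X\|<b\|X\|,\tag{3.10}$$
where $P_1,P_2$ are the projections onto $V_{x_0},V_{y_0}$.

*Case 1: $c(C)\ne0$.* We can choose $x_0,y_0$, unit vectors $e\in V_{x_0}$ and $f\in V_{y_0}$, and $\gamma\in[-1,1)$ with
$$P_1f=\gamma e,\qquad P_2e=\gamma f,\qquad g+\gamma k<0.$$
If $c(C)>0$, this follows from Lemma 2.2, with $\gamma=c(V_{x_0},V_{y_0})>0$ sufficiently close to $c(C)$. If $C$ is affine, take $f=-e$ and $\gamma=-1$.

Let $\lambda_a=a+(1-a)\gamma$ and $\lambda_b=b+(1-b)\gamma$. Both exceed $-1$, and
$$\lambda_a\lambda_b=1-(1-\gamma)(g+\gamma k)>1,$$
so both are positive. Also $\lambda_a-2a=\gamma-a(1+\gamma)<1$, and likewise $\lambda_b-2b<1$. The products of a positive number in $(\lambda_a-2a,\lambda_a)$ and a positive number in $(\lambda_b-2b,\lambda_b)$ therefore fill an interval containing 1. Hence there is $t>0$ with
$$|t-(1-a)\gamma|<a,\qquad|t^{-1}-(1-b)\gamma|<b.$$
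Now $X=te$ and $Y=f$ satisfy (3.10).

*Case 2: $c(C)=0$.* Here $ab>1$, and $C$ is a nonaffine polyhedron. Take $x_0$ in the relative interior of a facet and $y_0\in\operatorname{ri}C$. Then $V_{x_0}$ is a hyperplane of $V_{y_0}$, and it is nonzero because $\dim C\ge2$. Choose unit vectors $e\in V_{x_0}$ and $f\in V_{y_0}\cap V_{x_0}^\perp$, and a number $\lambda\in(1/b,a)$. For $X=e$ and $Y=(1-\lambda s^2/2)e+sf$,
$$\begin{aligned}\|X-(1-a)P_1Y\|^2-a^2\|Y\|^2&=a(\lambda-a)s^2+O(s^4),\\ \|Y-(1-b)P_2X\|^2-b^2\|X\|^2&=(1-b\lambda)s^2+O(s^4).\end{aligned}$$
Thus (3.10) holds for small $s>0$.

Next, we turn (3.10) into two exact solutions. Put
$$w=X+(1-a)(Y-P_1Y),\qquad w'=Y+(1-b)(X-P_2X),$$
so that $P_1w=X$ and $P_2w'=Y$. Let $\nu,\nu'$ be given by Lemma 2.4 for $(x_0,w)$ and $(y_0,w')$. For $\tau>0$ and $i=0,1$, define
$$p_i=x_0+\tau\nu+i\tau w,\qquad q_i=y_0+\tau\nu'+i\tau w'.$$
Then $P_Cp_0=x_0$ and $P_Cq_0=y_0$. Set $x_1=P_Cp_1$, $y_1=P_Cq_1$, and
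$$u_i=\frac{p_i-(1-a)y_i}{a},\qquad v_i=\frac{q_i-(1-b)x_i}{b}.$$
As $\tau\to0^+$, we have $(x_1-x_0)/\tau\to X$, $(y_1-y_0)/\tau\to Y$, and
$$\frac{u_1-u_0}{\tau}\to\frac{X-(1-a)P_1Y}{a},\qquad\frac{v_1-v_0}{\tau}\to\frac{Y-(1-b)P_2X}{b}.$$
By (3.10), we can fix $\tau$ so that
$$\|u_1-u_0\|<\|y_1-y_0\|,\qquad\|v_1-v_0\|<\|x_1-x_0\|.$$
In particular, $x_0\ne x_1$.

Any unit vector is mapped to any other by a symmetric orthogonal operator. Hence there are symmetric operators $A,B$ of norm less than 1 with $A(y_1-y_0)=u_1-u_0$ and $B(x_1-x_0)=v_1-v_0$. Define
$$Sy=u_0+A(y-y_0),\qquad Tx=v_0+B(x-x_0).$$
Both pairs $(x_i,y_i)$ solve (3.1).

It remains to exclude the midpoint $m=(x_0+x_1)/2$. If $m\notin\Omega$, no change is needed. Otherwise $(m,\hat y)$ solves (3.1), where $\hat y=P_C[(1-b)m+bTm]$. The first equation of (3.1) shows that $\hat y\notin\{y_0,y_1\}$. Choose $\varphi\in C_c^\infty(H)$ vanishing near $y_0$ and $y_1$, with $\nabla\varphi(\hat y)=x_1-x_0$. Replace $S$ by $S+\varepsilon\nabla\varphi$, where $\varepsilon>0$ is so small that the new mapping is still a contraction.

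This change preserves the two solutions and the point $\hat y$. It adds $a\varepsilon(x_1-x_0)$ to the vector $(1-a)\hat y+aS\hat y-m\in\mathcal N(m)$. Every vector in $\mathcal N(m)$ is orthogonal to $x_1-x_0$, so the new vector is not in $\mathcal N(m)$. Thus $m\notin\Omega$.

The contractions $S,T$ are smooth gradients. So $F=(I-S)/(2\zeta)$ and $G=(I-T)/(2\delta)$ have the stated properties. Take $N=I$ and $R\equiv m$. If $x^*$ solved (1.3), averaging the inequalities for $x=x_0$ and $x=x_1$ would give $-\|x^*-m\|^2\ge0$. This is impossible because $m\notin\Gamma$.

Finally, by the Bunt–Motzkin theorem (see [4]), a nonempty closed subset of a Euclidean space is convex if every point has a unique nearest point in it. So some point has at least two nearest points in $\Gamma$, and we translate that point to the origin. □

Theorems 3.2 and 3.5 give the classification.

**Corollary 3.6.** *Let $H$ be finite-dimensional and $\dim C\ge2$. The following are equivalent:*

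*(i) condition (1.4) holds;*

*(ii) $\Gamma$ is convex for all data;*

*(iii) problem (1.3) is solvable for all data with $\Gamma\ne\emptyset$;*

*(iv) for all such data, under (1.2), the iteration (3.5) is well defined and $\{x^n\}$ converges to a solution of (1.3).*

The assumption on $\dim C$ is needed. For an interval $C\subset\mathbb R$, all difference quotients of $U$ are at most $\max\{1,(2a-1)(2b-1)\}$. So $I-U$ is monotone, and $\Omega$ is convex, whenever $2ab\le a+b$.

**Example 3.7.** (a) We have $c(C)=0$ exactly for nonaffine boxes. The faces of a box have coordinate direction spaces. Conversely, $c(C)=0$ forces $C$ to be a polyhedron whose facet normals, taken within its affine hull, are pairwise parallel or orthogonal.

(b) A plane wedge with opening $\theta\in(0,\pi/2]$ has $c(C)=\cos\theta$. Thus every value in $[0,1)$ occurs.

(c) For the probability simplex in $\mathbb R^d$, $d\ge3$,
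$$c(C)=\frac{d-1}{d+1}\quad(d\text{ odd}),\qquad c(C)=\sqrt{\frac{d-2}{d+2}}\quad(d\text{ even}).$$
To see this, note that the direction space $V_I$ of a face consists of the zero-sum vectors supported on an index set $I$. Disjoint or nested sets $I,I'$ give cosine 0. Otherwise let $r=|I\cap I'|$, $p=|I\setminus I'|$ and $q=|I'\setminus I|$. Remove the common subspace $V_{I\cap I'}$ and the summands $V_{I\setminus I'}\perp V_{I'}$ and $V_{I'\setminus I}\perp V_I$. There remain the lines spanned by $\mathbf 1_{I\cap I'}/r-\mathbf 1_{I\setminus I'}/p$ and $\mathbf 1_{I\cap I'}/r-\mathbf 1_{I'\setminus I}/q$. Their squared cosine is $pq/((p+r)(q+r))$. It is largest when $r=1$, $p+q=d-1$ and $|p-q|\le1$.

Our last theorem shows that on cubes the threshold also obstructs finding any approximate solution. Put $U_1=P_C(I-\eta F)$, $U_2=P_C(I-\xi G)$ and
$$\operatorname{res}(x,y)=\|x-U_1y\|+\|y-U_2x\|,\qquad x,y\in C.$$

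**Theorem 3.8.** *Let $C=[-1,1]^{2d}$, with diameter $D$. There are $K,\varepsilon>0$, depending only on $a,b$, such that:*

*(i) if $ab\le1$, then $n$ evaluations of each of $F,G$ suffice to find a pair with $\operatorname{res}\le KD/(n+1)$;*

*(ii) if $ab>1$ and $d$ is large, every deterministic algorithm that finds a pair with $\operatorname{res}\le\varepsilon D$ for all $F,G$ needs at least $2^{c_0d}-1$ evaluations in the worst case.*

*Proof.* (i) If $W(x,y)=(x',y')$, then (3.2) gives
$$\operatorname{res}(x,y)\le(1+|1-b|)\|x-x'\|+(1+|1-a|)\|y-y'\|.$$
By Brouwer's theorem $W$ has a fixed point $z^*$, and $|z^0-z^*|\le\sqrt{a+b}\,D$ for every $z^0\in C\times C$. Now apply Theorem 3.1 and Lemma 2.5.

(ii) By symmetry, assume $a\ge b$. With $b_0=\min\{b,1\}$ we have $ab_0>1$. Let $\psi$ be an $\ell$-Lipschitz self-map of $Q=[-1,1]^d$. For $\lambda=\min\{1,(ab_0-1)/\ell\}$, the self-map $\psi_\lambda=(1-\lambda)I+\lambda\psi$ is $ab_0$-Lipschitz. Put $M=2+a+b$, and define on $C=Q\times Q$
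$$S(s,t)=\frac1a\big(\psi_\lambda(P_Q(t/b_0))-(1-a)\mathbf 1,\ M\mathbf 1\big),\qquad T(s,t)=\frac1b\big(M\mathbf 1,\ b_0s-(1-b)\mathbf 1\big).$$
Both mappings are nonexpansive. An evaluation of the corresponding $F$ or $G$ costs at most one evaluation of $\psi$. By the choice of $M$, the range of $U_1$ lies in $Q\times\{\mathbf 1\}$, and
$$U_2(s,\mathbf 1)=(\mathbf 1,b_0s),\qquad U_1(\mathbf 1,b_0s)=(\psi_\lambda(s),\mathbf 1).$$

Given the output $(x,y)$, compute $\hat x=U_1y=(s,\mathbf 1)$ with one more evaluation. The mappings $U_1$ and $U_2$ are $(1+2a)$- and $(1+2b)$-Lipschitz, respectively. Therefore
$$\lambda\|s-\psi(s)\|=\|U_1y-U_1U_2\hat x\|\le(1+2a)(1+2b)\operatorname{res}(x,y).$$
Since $D<3\sqrt d$, the claim follows from Lemma 2.6 with $\varepsilon=\lambda\varepsilon_0/[3(1+2a)(1+2b)]$. □
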